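# Sub-Logarithmic Regret in Structured Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure sometimes allows a bandit algorithm to have bounded regret. Lattimore and Munos (2014) asked whether the optimal regret can also lie strictly between bounded and logarithmic. We answer this question for finitely many arms and an arbitrary set of instances, under a moment condition on likelihood ratios that Gaussian and non-degenerate Bernoulli observations satisfy. If rewards are observed, or if the optimal arm is unique, the answer is no: every sub-logarithmic rate can be improved to a constant. In general the answer is yes, and the possible intermediate rates are exactly $\ln\ln T,\ \ln\ln\ln T,\dots$ One quantity, the *depth* of the problem, determines the rate, and bounded regret is attainable if and only if the depth is infinite. We prove a lower bound in terms of the depth and give a matching algorithm, NCS. With observed rewards, NCS adds bounded regret to any logarithmic-regret algorithm, on any set of instances where this is possible, without increasing its leading constant elsewhere.

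## 1 Introduction

In a structured bandit problem, playing one arm carries information about the others. Sometimes the optimal arms carry so much information that exploration can stop altogether. This happens when the best mean reward and the gap are known [4], in parametric families with a margin [15], and in linear contextual bandits with diverse contexts [11, 16].

The general theory says little about these cases. Lai and Robbins [14], and then Graves and Lai [9], identified the optimal coefficient of $\ln T$ in the regret. When this coefficient vanishes, their results do not give the order of the regret. Lattimore and Munos [15] gave a sufficient condition for bounded regret, and asked whether there are problems whose optimal regret is unbounded but sub-logarithmic.

We study this question in the following model. There is a set $\mathcal X$ of $K$ arms and a known set $\Theta$ of instances. Under instance $\theta$, each play of arm $x$ returns an independent observation with law $\nu(x,\theta)$ and earns the reward $\mu(x,\theta)\in\mathbb R$. As in the model of Combes, Magureanu and Proutiere [5], the reward need not be part of the observation. We say that *rewards are observed* if $\mu(x,\theta)$ is the mean of a known, square-integrable function of the observation from arm $x$. The regret of an algorithm $\pi$ that plays $x(t)$ in round $t$ is
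$$
R^\pi(T,\theta)=\sum_{t=1}^T \mathbb E_\theta\Big[\max_x\mu(x,\theta)-\mu(x(t),\theta)\Big].
$$
We write $O(\theta)$ for the set of optimal arms, which may contain several arms. No compactness or continuity is assumed.

An algorithm is *uniformly good* if its regret is $o(T^a)$ for all $a>0$ and all $\theta\in\Theta$. We assume throughout that one exists. Fix a non-empty target set $S\subseteq\Theta$, for example $\Theta$ itself or a single instance. A rate $g:\mathbb N\to[1,\infty)$ is *attainable* if some uniformly good algorithm satisfies
$$
R^\pi(T,\theta)=O(g(T))\qquad\text{for every }\theta\in S.
$$
The function $g$ is common to all of $S$, while constants in $O(\cdot)$ may depend on the instance. An attainable rate $g$ is *optimal* if $g=O(g')$ for every attainable $g'$. We set $\ln_0T=T$ and $\ln_{s+1}T=\max(1,\ln(\ln_sT))$.

Our results are the following.

- We define the depth $d\in\{1,2,\dots\}\cup\{\infty\}$ of the pair $(S,\Theta)$. If $d$ is finite, every attainable rate is $\Omega(\ln_dT)$ and every rate $\omega(\ln_dT)$ is attainable. Bounded regret is attainable if and only if $d=\infty$.
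- With observed rewards or unique optimal arms, $d$ is $1$ or $\infty$, so no intermediate rate is optimal. In general every finite depth occurs, already for finite Gaussian models.
- For finite and semialgebraic models, we give an explicit recursion for $d$.

The iterated logarithms have a simple origin. To play an arm $T$ times, one needs about $\ln T$ observations confirming that it is optimal. These observations are free if they come from other optimal arms. To play those arms $\ln T$ times, however, one needs about $\ln\ln T$ observations confirming that *they* are optimal, and so on. This chain either reaches a sub-optimal arm, which fixes the rate, or closes on a set of arms that confirms itself.

There are two technical difficulties. For the lower bound, we must turn an arbitrary algorithm into tests that never sample the arms it plays rarely. We do so by feeding it artificial observations of these arms. For bounded regret, the self-confirming set may change infinitely often as the tests become finer, and the total expected cost of searching for it must stay finite.

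Section 2 reviews earlier work and Section 3 gives examples. Section 4 defines the depth and states the lower bound. Sections 5 and 6 describe NCS and outline its analysis. Complete proofs are in the appendices.

## 2 Related work

The coefficient of $\ln T$ has been characterized for finite parameter sets [1], for controlled Markov chains [9], and for general decision problems with a unique optimal decision [8, 20]. When it is zero, this gives regret $o(\ln T)$.

Bounded regret has been obtained under several conditions. In [15], every instance that gives the optimal arm nearly the same mean must have the same optimal arm. Cases without this margin are treated there through examples. Further sufficient conditions appear in [4, 19]. For linear contextual bandits, a spanning condition characterizes bounded regret [11, 16]. For finite classes, Jun and Zhang [12] combine bounded regret, whenever it is possible, with the optimal leading term up to a constant factor. They also exhibit an unavoidable $\ln\ln T$ cost, as a lower-order term. Greedy algorithms are studied in [18], through a partial identifiability condition, and in [21] under deterministic feedback. To our knowledge, no earlier work characterizes bounded regret for arbitrary structures or lists the possible sub-logarithmic rates.

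Our notion of a rate, with instance-dependent constants, is that of universal learning [3]. The classification of partial monitoring games [2] concerns minimax rates and is of a different nature.

We use several classical ideas. Checking a guess at increasing confidence levels is the principle of tests of power one [17], and verification-based bandit algorithms appear in [13]. Pointwise consistent tests and their topological limits are studied in [6, 7]. Our search rule adapts the latest appearance record from the theory of infinite games [10].

## 3 Examples

**Structured bandits with observed rewards.** Here $\Theta$ is any subset of $\mathbb R^K$, $\nu(x,\theta)=\mathcal N(\theta(x),1)$ and $\mu(x,\theta)=\theta(x)$. Alternatively, $\Theta\subseteq(0,1)^K$ and observations are Bernoulli. This is the setting of [15], with a known noise family.

**Contextual bandits and episodic MDPs.** Consider finitely many contexts or states, actions and reward values. An arm is a deterministic policy, and an observation is a trajectory. We take the set of possible trajectories of each policy to be known. Rewards are observed, and ties between policies are common.

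**Partial monitoring.** A hidden outcome is drawn from an unknown law with full support on a finite set. Each arm reveals one known function of the outcome and earns another. The set $\Theta$ is any family of such laws.

**Relay bandits.** Let $S=\Theta=\{0,1\}^L$. The arms are the pairs $(i,b)$ with $1\le i\le L$ and $b\in\{0,1\}$, together with one more arm $z$. Arm $(i,b)$ earns $\mathbf 1\{\theta_i=b\}$ and arm $z$ earns $0$. Observations are Gaussian with unit variance. Their mean is $0$ for $(1,b)$, it is $\theta_{i-1}$ for $(i,b)$ with $i\ge2$, and it is $\theta_L$ for $z$. Thus each pair of arms reveals which arm of the previous pair is optimal.

## 4 Regret Lower Bound

A *test reading* $J\subseteq\mathcal X$ is a possibly randomized rule that accepts or rejects after seeing a fixed finite number of observations from each arm in $J$. A *ladder of height* $L\ge1$ is a sequence $J_0\subseteq J_1\subseteq\dots\subseteq J_L=\mathcal X$ in which $J_0$ is a single arm. Put $\Theta_1=\Theta$ and $\Theta_s=S$ for $s\ge2$.

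**Definition 1.** A *certificate of height* $L$ consists of a finite set $\mathcal C$, a ladder $(J_s(c))_{s\le L}$ for each $c\in\mathcal C$, and tests $\phi_n(c,s)$ reading $J_s(c)$, for $n\ge1$ and $1\le s\le L$. Their acceptance probabilities $q_n(c,s,\theta)$ must satisfy two conditions.

- *Soundness.* If $\lambda\in\Theta_s$ and $J_{s-1}(c)\not\subseteq O(\lambda)$, then $q_n(c,s,\lambda)\to0$ as $n\to\infty$.
- *Completeness.* There is $u>0$ such that, for every $\theta\in S$ and all large $n$, some $c$ has $q_n(c,s,\theta)\ge u$ for all $s$. This $c$ may depend on $\theta$ and $n$.

The *depth* $d$ is the supremum of the heights of certificates.

Each rung of a ladder thus confirms that the rung below it consists of optimal arms. The definition involves only non-adaptive sampling.

We always have $d\ge1$. Indeed, simulate a uniformly good algorithm for $n$ rounds, and accept the ladder $(\{x\},\mathcal X)$ if $x$ is its most played arm. A certificate of height $L+1$ yields one of height $L$, by replacing $J_L$ with $\mathcal X$ and dropping the last test. Finally, by repeating terms of the sequence, and rejecting for small $n$, we may assume that the $n$-th tests use at most $n$ observations per arm.

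**Assumption 1.** There are probability laws $\rho(x)$, $x\in\mathcal X$, with the following property. For each $\theta\in\Theta$ there is $p>1$ such that, for all $x$, the laws $\nu(x,\theta)$ and $\rho(x)$ are equivalent and
$$
\frac{d\nu(x,\theta)}{d\rho(x)}\in L^p(\rho(x)),\qquad \frac{d\rho(x)}{d\nu(x,\theta)}\in L^p(\nu(x,\theta)).
$$

No uniformity in $\theta$ is required. All examples of Section 3 satisfy the assumption, with $\rho(x)$ standard Gaussian or uniform on the support. So does any nonparametric class of densities each bounded away from $0$ and $\infty$.

**Theorem 1.** Under Assumption 1, if $d<\infty$, every attainable rate $g$ satisfies
$$
\liminf_{T\to\infty}\frac{g(T)}{\ln_dT}>0 .
$$

For common structures, the depth can be computed without reference to tests. For $\theta\in\Xi\subseteq\Theta$, let
$$
\Gamma_\Xi(J,\theta)=\bigcap\big\{O(\lambda):\ \lambda\in\Xi,\ \nu(y,\lambda)=\nu(y,\theta)\text{ for all }y\in J\big\}.
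$$
These are the arms known to be optimal, within $\Xi$, once the laws of the arms in $J$ are known. This set increases with $J$. For $\theta\in S$, define the decreasing sequence $A_0=\mathcal X$, $A_{r+1}=\Gamma_S(A_r,\theta)$, and let
$$
d(\theta)=\sup\{L\ge1:\ \Gamma_\Theta(A_{L-1},\theta)\ne\emptyset\}.
$$

Call the model *semialgebraic* if the following hold. Observations are vectors with finite variance. For each arm, the mean $m(x,\theta)$ determines the law $\nu(x,\theta)$ within the model. The sets $\Theta,S$ and the maps $m(x,\cdot),\mu(x,\cdot)$ are semialgebraic. Observations in a finite set are encoded as indicator vectors.

**Proposition 1.** We have $d\le\min_{\theta\in S}d(\theta)$, with equality if $\Theta$ is finite or the model is semialgebraic.

**Observed rewards.** Call $\lambda$ *confusing* for $\theta$ if it has the same observation laws on $O(\theta)$ and a larger optimal reward. Here $A_1=O(\theta)$. If a confusing instance exists, then $\Gamma_\Theta(A_1,\theta)=\emptyset$ and $d(\theta)=1$. Otherwise $A_r=\Gamma_\Theta(A_r,\theta)=O(\theta)$ for all $r\ge1$, and $d(\theta)=\infty$. In a semialgebraic model, the set of all instances without a confusing instance is semialgebraic. If non-empty, it therefore has infinite depth.

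**Relay bandits.** For $r\ge1$, the recursion gives $A_r=\{(i,\theta_i):i\le L+1-r\}$. Hence $d=L$.

The next result shows that tests cannot be replaced by the recursion in general, and that Assumption 1 cannot be dropped.

**Proposition 2.** There are two-armed problems with observed rewards and $S=\Theta$ of each of the following kinds.

(a) Rewards are Gaussian and no instance has a confusing instance, yet $d=1$.

(b) For any given $a\in(0,1)$, Assumption 1 fails and the optimal rate is $(\ln T)^a$.

## 5 The NCS Algorithm

NCS (Nested Certification Sampling) takes as input a certificate and a uniformly good *base algorithm* $\pi_0$. The base algorithm is paused and resumed, and sees only the observations from its own plays. No other part of NCS uses those observations.

The main subroutine is an *attempt*. It uses nested sets $J_0\subseteq\dots\subseteq J_L$, tests $\phi^1,\dots,\phi^L$ with $\phi^s$ reading $J_s$, and an integer $w\ge1$. A *check of size $m$ at level $s$* runs $\lceil24/u^2\rceil m$ independent copies of $\phi^s$ on fresh observations. It passes if at least a fraction $u/2$ of them accept. Let $m_0(i)=w2^i$, and let $m_s(i)$ be the smallest element of $\{w,2w,4w,\dots\}$ that is at least $\ln m_{s-1}(i)$.

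> **Algorithm 1: Attempt**
>
> For steps $i=0,1,2,\dots$:
> 1. For $s=L,\dots,1$: if $i=0$ or $m_s(i)>m_s(i-1)$, run a check of size $m_s(i)$ at level $s$, and stop the attempt if it fails.
> 2. Play the arm in $J_0$ for $m_0(i)$ rounds. These are the plays at level $0$.

Given a certificate of height $L$, fix $w$ with $2Le^{-3w}\le1/4$.

> **Algorithm 2: NCS($n$)**
>
> For cycles $j=1,2,\dots$:
> 1. For each $c\in\mathcal C$ in turn, run an attempt with the ladder of $c$ and the tests $\phi_n(c,\cdot)$, until it stops.
> 2. Run $\pi_0$ for $2^j$ more rounds.

**Theorem 2.** Let $L\le d$ be finite and let $g(T)/\ln_LT\to\infty$. There are times $1=t_1<t_2<\cdots$ such that the algorithm $\pi$ that runs NCS($n$) during $[t_n,t_{n+1})$ satisfies
$$
R^\pi(T,\theta)=O(g(T))\quad(\theta\in S),\qquad R^\pi(T,\lambda)\le R^{\pi_0}(T,\lambda)+O((\ln T)^3)\quad(\lambda\in\Theta).
$$
If $\Theta$ is finite, NCS($n$) with a fixed large $n$ satisfies the same bounds with $g=\ln_L$.

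Bounded regret requires sets of arms that confirm themselves.

**Definition 2.** A *closed certificate* consists of a finite set $\mathcal C$ of candidates and, for each $c$, a set $J(c)$, an arm $x(c)\in J(c)$ and tests $\gamma_n(c)$ reading $J(c)$. Their acceptance probabilities must satisfy the following.

- $q_n(c,\lambda)\to0$ if $\lambda\in\Theta$ and $x(c)\notin O(\lambda)$.
- $q_n(c,\lambda)\to0$ if $\lambda\in S$ and $J(c)\not\subseteq O(\lambda)$.
- For some $u>0$, every $\theta\in S$ has $\max_cq_n(c,\theta)\ge2u$ for all large $n$.

It is *strong* if the second condition holds for all $\lambda\in\Theta$.

Let $\kappa=\max_{\theta\in S}|O(\theta)|$.

**Lemma 1.** A closed certificate exists if $d>\kappa$. A strong one exists if $d\ge2$ and either rewards are observed or $\kappa=1$.

As before, we assume that $\gamma_n$ uses at most $n$ observations per arm. Add a default candidate $\perp$, with $J(\perp)=\mathcal X$ and $q_n(\perp,\lambda)=2u-\max_{c\in\mathcal C}q_n(c,\lambda)$. Write $\mathcal C^+=\mathcal C\cup\{\perp\}$. Then
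$$
\max_{c\in\mathcal C^+}q_n(c,\lambda)\ge u\qquad\text{for all }n\text{ and all }\lambda\in\Theta. \tag{1}
$$

Each candidate $c\in\mathcal C^+$ has a *table* of length $j(c)$, initially $0$. A *survey* of $c$ replaces its table by a new one of length $j=j(c)+1$. It collects
$$
b_j=\big\lceil j^2\big(j^2+\ln(2j|\mathcal C|)\big)/2\big\rceil
$$
fresh batches, each with $j$ observations from every arm of $J(c)$. For each $n\le j$, it computes the acceptance frequency $\hat q_n(c)$ of $\gamma_n(c)$ over these batches. A survey of $\perp$ computes these frequencies for all of $\mathcal C$ and substitutes them in the formula for $q_n(\perp,\cdot)$. Entry $n$ of the new table is *on* if $\hat q_n(c)\ge u-1/j$, and *off* otherwise.

A *scan up to $k$* reads the tables and plays no arm. It starts from a fixed ordering of $\mathcal C^+$. For $n=1,\dots,k$, it goes through the list from the front.

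- If the current candidate has $j(c)<n$, the scan halts and *requests* $c$.
- If its entry $n$ is on, the candidate moves to the front and the scan proceeds to $n+1$.
- If its entry $n$ is off, the scan passes to the next candidate. If no candidate remains, the scan halts and requests a candidate with the shortest table.

If the scan gets through index $k$, the candidate at the front is the *winner*.

> **Algorithm 3: NCS($\infty$)**
>
> For epochs $k=1,2,\dots$, with $H_k=2^{2^k}$:
> 1. Scan up to $k$. While the scan requests a candidate, survey that candidate and scan again from the start. Let $c$ be the winner.
> 2. Use the next $H_k$ rounds as follows. If $c\ne\perp$, run an attempt with $L=1$, $J_0=\{x(c)\}$, $J_1=J(c)$, the test $\gamma_k(c)$ and $w=k^2$. If $c=\perp$, or once the attempt stops, give the remaining rounds to $\pi_0$.

**Theorem 3.** Suppose that a closed certificate exists, and that $\pi_0$ has polylogarithmic regret at each $\theta\in S$. Then $\pi=\mathrm{NCS}(\infty)$ satisfies $\sup_TR^\pi(T,\theta)<\infty$ for every $\theta\in S$. Moreover, for every $\lambda\in\Theta$,
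$$
R^\pi(T,\lambda)\le R^{\pi_0}(T,\lambda)+O(\ln T\cdot\ln\ln T).
$$
If the certificate is strong, the last term improves to $O((\ln\ln T)^6)$.

A suitable $\pi_0$ always exists, by Theorem 2 with $S=\Theta$ and $L=1$. With a strong certificate, an asymptotically optimal $\pi_0$ yields an asymptotically optimal $\pi$.

**Corollary 1.** Under Assumption 1, the following hold.

(a) Bounded regret is attainable if and only if $d=\infty$. Otherwise $d\le\kappa$.

(b) If rewards are observed or $\kappa=1$, then either bounded regret is attainable, or every attainable rate is $\Omega(\ln T)$.

(c) An optimal rate is $\Theta(\ln_dT)$ if $d<\infty$, and $\Theta(1)$ if $d=\infty$. For every $L\ge1$, the relay bandit has optimal rate $\ln_LT$.

For the first example of Section 3, the rate $\ln T$ is attainable by ignoring the structure [14]. An optimal rate therefore exists for every $\Theta$ and $S$, and it is either $1$ or $\ln T$. If $\Theta$ is semialgebraic, one algorithm has bounded regret at every instance without a confusing instance, with no margin condition and with ties allowed.

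These guarantees are statistical. The computational cost of NCS depends on the tests and on the number of ladders, which can be exponential in $K$.

## 6 Analysis of NCS

The analysis has three steps.

(i) We first study a single attempt. A correct ladder is rarely abandoned, its high levels are rarely played, and an incorrect ladder is abandoned cheaply.

**Lemma 2.** Consider an attempt whose tests use at most $n$ observations per arm, under any instance. The following hold with $C$ depending only on $K,L,u$.

(a) If every test accepts with probability at least $3u/4$, the attempt ever stops with probability at most $2Le^{-3w}$.

(b) For $s\ge1$, its first $T$ rounds contain at most $Cn(w+\ln_sT)$ plays at levels $s$ and above.

(c) If $0\le s<L$ and $\phi^{s+1}$ accepts with probability at most $u/4$, the expected total number of plays at levels $s$ and above is at most $Cnw$.

Theorem 2 follows, because on $S$ the number of cycles has a geometric tail.

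(ii) We then control the search in NCS($\infty$). Under instance $\lambda$, call a table of length $j$ *valid* if $|\hat q_n(c)-q_n(c,\lambda)|\le1/j$ for all $n\le j$. Let $Z$ be the supremum of the lengths of all invalid tables ever produced, with $Z=0$ if there are none. Call $c$ *costly* if $c=\perp$ or $J(c)\not\subseteq O(\lambda)$.

**Lemma 3.** (a) Under every instance, $\mathbb P(Z\ge j)\le2|\mathcal C^+|e^{-j^2}$ for $j\ge1$. Through epoch $k$, no table is longer than $\max(k,Z+1)$.

(b) Under $\theta\in S$, there is a deterministic $N=N(\theta)$ such that no costly candidate ever has a table longer than $\max(N,Z)+1$.

It is essential that $N$ is deterministic, since a random bound could give an infinite expected cost. This is why surveys re-estimate old entries and scans restart from index $1$.

(iii) Finally, on $S$, the second part of epoch $k$ incurs regret only with probability $O(e^{-k^2})$. This outweighs the cost of such an event, which is at most exponential in $k$, and Theorem 3 follows.

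## 7 Conclusion

Under a moment condition on likelihood ratios, the only unbounded optimal rates below $\ln T$ are iterated logarithms. They require both ties and unobserved rewards. For standard structured bandits, the optimal rate is constant or logarithmic, and a non-adaptive testing problem decides which.

Two questions remain. For infinite $\Theta$ of finite depth, we attain $\ln_dT$ up to an arbitrarily slowly growing factor, and we do not characterize when this factor can be removed. We also do not determine the best constants in front of these rates.

# Appendices

A *mistake* is a play of a sub-optimal arm, and $M(T,\theta)$ is the expected number of mistakes in $T$ rounds. For a fixed instance, $M$ and the regret agree up to constant factors. We view the observations of each arm as read from an i.i.d. tape. In NCS, the base algorithm, each check and each survey have their own independent tapes. This does not change the law of the process.

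## A Proof of Theorem 1

Let $L\ge1$. Suppose that $\pi$ attains $g$, and that $g(T)/\ln_LT\to0$ along some sequence of horizons. We construct a certificate of height $L+1$, with one family of tests for each horizon in the sequence. Taking $L=d$ then proves the theorem. All limits below are along this sequence.

Set $\varepsilon=\sqrt{g(T)/\ln_LT}$. Then $\varepsilon\to0$. Since $g\ge1$, we also have $\sqrt\varepsilon\ln_sT\to\infty$ for all $s\le L$.

**The ladder of a run.** Run $\pi$ for $T$ rounds, and let $N(y)$ be the number of plays of arm $y$. Let $J_0$ consist of the most played arm, with ties broken in a fixed order, and put
$$
J_s=\{y:N(y)>\varepsilon\ln_sT\}\quad(1\le s\le L),\qquad J_{L+1}=\mathcal X .
$$
For large $T$ this is a ladder. Let $\mathcal C$ be the set of all ladders of height $L+1$, and let $E_c$ be the event that the run produces $c$.

**The tests.** The test $(c,L+1)$ simulates the run and accepts on $E_c$.

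Now fix $s\le L$ and put $b=\lfloor\varepsilon\ln_sT\rfloor$. The event $E_c$ fails as soon as an arm outside $J_s(c)$ is selected for the $(b+1)$-th time. It is therefore determined by the random seed of $\pi$, the first $T$ entries of the tapes in $J_s(c)$, and the first $b$ entries of the other tapes.

Condition on the tapes in $J_s(c)$. Let $\Psi_\theta$ be the conditional probability of $E_c$ when the other tapes are drawn from instance $\theta$. Let $\Psi$ be the same probability when they are drawn from $\rho$. Then $\Psi$ is a known function of the observations in $J_s(c)$, and $\mathbb E_\theta\Psi_\theta=\mathbb P_\theta(E_c)$. The test $(c,s)$ accepts if
$$
\ln\Psi\ge-\sqrt\varepsilon\,\ln_sT .
$$

For $0\le f\le1$, Hölder's inequality gives $\int f\,dP\le\|dP/dQ\|_{L^p(Q)}(\int f\,dQ)^{1-1/p}$. The norm is multiplicative over product measures, and at most $Kb$ observations are replaced. Hence, by Assumption 1, each instance $\theta$ has constants $\alpha\in(0,1)$ and $B<\infty$ such that
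$$
\Psi_\theta\le e^{Bb}\Psi^\alpha,\qquad \Psi\le e^{Bb}\Psi_\theta^\alpha. \tag{2}
$$

**Completeness.** Let $u=1/(2|\mathcal C|)$ and $\theta\in S$. For each large $T$, some $c$ has $\mathbb P_\theta(E_c)\ge2u$, which settles level $L+1$. For $s\le L$, since $\Psi_\theta\le1$, we get $\mathbb P_\theta(\Psi_\theta\ge u)\ge u$. On this event, (2) gives
$$
\ln\Psi\ge-\frac{B\varepsilon\ln_sT+\ln(1/u)}{\alpha}\ge-\sqrt\varepsilon\,\ln_sT
$$
for large $T$. The test therefore accepts with probability at least $u$.

**Soundness.** Let $\lambda\in\Theta_s$ with $J_{s-1}(c)\not\subseteq O(\lambda)$. Markov's inequality gives
$$
\mathbb P_\lambda(E_c)\le\frac{K\,M(T,\lambda)}{T}\quad(s=1),\qquad
\mathbb P_\lambda(E_c)\le\frac{M(T,\lambda)}{\varepsilon\ln_{s-1}T}=O\Big(\frac{\varepsilon\ln_LT}{\ln_{s-1}T}\Big)\quad(s\ge2). \tag{3}
$$
For $s=L+1$, this bound is $O(\varepsilon)$ and tends to zero.

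For $s\le L$, acceptance and (2) imply, for large $T$,
$$
\ln\Psi_\lambda\ge-\frac{\sqrt\varepsilon+B\varepsilon}{\alpha}\ln_sT\ge-\tfrac12\ln_sT .
$$
That is, $\Psi_\lambda\ge(\ln_{s-1}T)^{-1/2}$. By Markov's inequality, the acceptance probability is at most $(\ln_{s-1}T)^{1/2}\,\mathbb P_\lambda(E_c)$. For $s=1$ this tends to zero by (3), since $\pi$ is uniformly good. For $2\le s\le L$ it tends to zero by (3), since $\ln_LT\le\ln(\ln_{s-1}T)$ for large $T$. $\square$

## B Analysis of NCS

### B.1 Proof of Lemma 1

Suppose that $d>\kappa$, and take a certificate of height $\kappa+1$ with completeness constant $u_0$. The candidates are the pairs $(c,s)$ with $1\le s\le\kappa$, $J_{s-1}(c)=J_s(c)$ and $|J_s(c)|\le\kappa$. Such a candidate has the arm in $J_0(c)$ and the set $J_s(c)$. Its $n$-th test runs $\phi_n(c,1)$ and $\phi_n(c,s)$ independently, and accepts if both do. Both tests read subsets of $J_s(c)$. Their soundness gives the first two conditions of Definition 2.

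Let $\theta\in S$ and let $n$ be large. The index $c$ given by completeness has $J_\kappa(c)\subseteq O(\theta)$, by soundness at the top level and finiteness of $\mathcal C$. The $\kappa+1$ nested non-empty sets $J_0(c),\dots,J_\kappa(c)$ then have at most $\kappa$ elements, so two consecutive ones coincide. The corresponding candidate is accepted with probability at least $u_0^2$. If $\kappa=1$, every candidate set is a single arm, so the certificate is strong.

Suppose now that rewards are observed, and take a certificate of height $2$ with constant $u_0$. Candidate $c$ has the arm in $J_0(c)$ and the set $J_1(c)$. Its $n$-th test accepts if $\phi_n(c,1)$ accepts and, on $n$ fresh observations per arm, the empirical rewards in $J_1(c)$ differ by at most $n^{-1/4}$.

If $\lambda\in\Theta$ and $J_1(c)\not\subseteq O(\lambda)$, then either $J_0(c)\not\subseteq O(\lambda)$ or the mean rewards in $J_1(c)$ differ. In both cases the acceptance probability tends to zero. For $\theta\in S$ and large $n$, the index given by completeness has $J_1(c)\subseteq O(\theta)$. By Chebyshev's inequality, its acceptance probability is at least $u_0-o(1)$. $\square$

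### B.2 Proof of Lemma 2

By Hoeffding's inequality, a check of size $m$ fails with probability at most $e^{-3m}$ if its test accepts with probability at least $3u/4$. It passes with probability at most $e^{-3m}$ if its test accepts with probability at most $u/4$.

The sizes $m_s(i)$ are non-decreasing in $i$, and $m_s(0)=w$. For $s\ge1$ they satisfy
$$
m_s(i)\le m_{s-1}(i)\le e^{m_s(i)},\qquad m_s(i)\le\max\{w,\,2\ln m_{s-1}(i)\}. \tag{4}
$$
Also $m_s(i+1)\le2m_s(i)$ for all $s\ge0$. This follows by induction on $s$, because $\ln(2m_{s-1}(i))\le2m_s(i)$.

Each size is used at most once per level. Summing geometric series, the number of plays at levels $s$ and above through step $i$ is therefore at most
$$
C_0\,n\,m_s(i),\qquad C_0=2(L+1)K\lceil24/u^2\rceil. \tag{5}
$$

(a) The probability that some check fails is at most $L\sum_{i\ge0}e^{-3w2^i}\le2Le^{-3w}$.

(b) If step $i$ starts within $T$ rounds, then $m_0(i)\le\max(w,2T)$. By (4) and induction on $s$, we get $m_s(i)\le C_s(w+\ln_sT)$ for constants $C_s$. Now apply (5).

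(c) If step $i\ge1$ starts, the check of size $m=m_{s+1}(i-1)$ at level $s+1$ has passed. Moreover $m_s(i)\le2m_s(i-1)\le2e^m$. Hence every step $i$ that starts satisfies
$$
m_s(i)\le w+\sum_{m\in\{w,2w,\dots\}}2e^m\,\mathbf 1\{\text{the check of size $m$ at level $s+1$ is run and passes}\}.
$$
The right side does not depend on $i$. Its expectation is at most $w+\sum_{m\ge1}2e^{-2m}\le w+1$. Now apply (5). $\square$

### B.3 Proof of Theorem 2

Fix an instance. Choose $n_0$, depending on it, such that for $n\ge n_0$ every acceptance probability that tends to zero by soundness is at most $u/4$. If the instance lies in $S$, we also require that completeness holds for $n\ge n_0$. Consider NCS($n$) with $n\ge n_0$, run for at most $T$ rounds. Constants $C$ do not depend on $n$ or $T$.

**Instances in $S$.** Consider an attempt on $c$ under $\theta\in S$. If $J_{L-1}(c)\subseteq O(\theta)$, mistakes occur only at level $L$, and Lemma 2(b) bounds their number by $Cn\ln_LT$. Otherwise, let $s<L$ be minimal with $J_s(c)\not\subseteq O(\theta)$. Levels below $s$ make no mistakes, and Lemma 2(c) bounds the expected number of the others by $Cn$.

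A cycle ends only if the attempt on the ladder given by completeness stops. By Lemma 2(a), this has conditional probability at most $1/4$. So cycle $j$ starts with probability at most $4^{1-j}$, and the expected number of mistakes is at most
$$
\sum_{j\ge1}4^{1-j}\big(|\mathcal C|\,Cn\ln_LT+2^j\big)\le C'n\ln_LT .
$$

**All instances.** Let $\lambda\in\Theta$. If $J_0(c)\subseteq O(\lambda)$, apply Lemma 2(b) with $s=1$. Otherwise apply Lemma 2(c) with $s=0$. In both cases, an attempt makes at most $Cn\ln_1T$ mistakes in expectation. At most $1+\log_2T$ cycles start, so all attempts together make at most $C'n(\ln_1T)^2$.

**Choice of the switching times.** If $\Theta$ is finite, one $n$ works for all instances. Otherwise, for $n\ge2$, choose $t_n>t_{n-1}$ such that
$$
n^2\le\min\{g(T)/\ln_LT,\ \ln T\}\qquad\text{for all }T\ge t_n.
$$
The rounds before $t_{n_0}$ cost a constant. Summing the bounds above over all $n\ge n_0$ with $t_n\le T$ gives $O(g(T))$ mistakes on $S$. On $\Theta$, it gives $O((\ln T)^3)$ mistakes in attempts. The base algorithm is never restarted and plays at most $T$ rounds, so it contributes at most $R^{\pi_0}(T,\lambda)$ to the regret. $\square$

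### B.4 Proof of Lemma 3

We omit the instance from the notation $q_n$. A valid table of length $j$ satisfies, for all $n\le j$,
$$
q_n(c)\ge u\ \Longrightarrow\ \text{entry $n$ is on}\ \Longrightarrow\ q_n(c)\ge u-2/j. \tag{6}
$$

(a) By Hoeffding's inequality and a union bound, a survey of length $j$ is invalid with conditional probability at most $2j|\mathcal C|e^{-2b_j/j^2}\le e^{-j^2}$. Each candidate is surveyed at most once at each length. This gives the tail bound, and $Z<\infty$ almost surely.

Suppose that a scan halts because all entries at some index are off. By (1) and (6), some current table is invalid. The requested candidate has the shortest table, so $j(c)\le Z$. Any other request in epoch $k$ has $j(c)<k$. This proves the bound on lengths, and shows that the first part of each epoch ends almost surely.

(b) Choose $n_0$ such that $q_n(c)\le u/4$ for all costly $c$ and all $n\ge n_0$. This is possible for $\perp$ by the third condition of Definition 2, and for the other costly candidates by the second.

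For $\mathcal A\subseteq\mathcal C^+$, possibly empty, define
$$
n(\mathcal A)=\inf\{n\ge n_0:\ q_n(a)<u\text{ for all }a\in\mathcal A\}.
$$
There are finitely many sets $\mathcal A$. We can therefore choose $N\ge\max(n_0,8/u)$ such that, whenever $n(\mathcal A)<\infty$,
$$
n(\mathcal A)\le N\qquad\text{and}\qquad q_{n(\mathcal A)}(a)<u-2/N\ \text{ for all }a\in\mathcal A. \tag{7}
$$

Suppose that a scan requests a costly $c$ with $j(c)>\max(N,Z)$. By the proof of (a), it does so on reaching $c$ at an index $n>j(c)$. Let $\mathcal A$ be the set of candidates ahead of $c$ at that moment.

The tables of the candidates in $\mathcal A$ have length at least $n$, so they are valid. Their entries at $n$ are off, so (6) gives $q_n(a)<u$ for all $a\in\mathcal A$. Thus $n'=n(\mathcal A)$ is finite, and $n_0\le n'\le N<n$. By (6) and (7), the entries of all $a\in\mathcal A$ at index $n'$ are also off. The same scan got through index $n'$, so at that index it moved some candidate $c'\notin\mathcal A$ to the front.

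The table of $c$ is valid and $u/4<u-2/j(c)$, so all its entries from $n_0$ onward are off. Hence $c'\ne c$, and $c$ does not move to the front after index $n'$. It follows that $c'$ is still ahead of $c$ at index $n$. This means $c'\in\mathcal A$, a contradiction. $\square$

### B.5 Proof of Theorem 3

A survey of length $j$ takes at most $Kjb_j=O(j^5)$ rounds. All surveys of one candidate up to length $\ell$ therefore take $O(\ell^6)$ rounds.

Under any $\lambda\in\Theta$, and for all large $k$, the attempt of epoch $k$ makes at most $Ck2^k$ mistakes in conditional expectation, whichever candidate wins. Indeed, if $x(c)\in O(\lambda)$, Lemma 2(b) gives the bound $Ck(k^2+\ln H_k)$. Otherwise $q_k(c,\lambda)\le u/4$, and Lemma 2(c) gives $Ck^3$.

**Instances in $S$.** Let $\theta\in S$, and take $N$ from the proof of Lemma 3. We bound the three sources of regret.

*Surveys.* Only surveys of costly candidates make mistakes. By Lemma 3, their expected number is at most $C\,\mathbb E(\max(N,Z)+1)^6<\infty$.

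*Attempts.* Let $k>N$, and let $F_k$ be the event that the winner of epoch $k$ has an invalid table. That table has length at least $k$, so $\mathbb P(F_k)\le\mathbb P(Z\ge k)\le Ce^{-k^2}$. Outside $F_k$, (6) gives $q_k(c,\theta)\ge3u/4$. The winner is then not costly, and its attempt makes no mistake. The event $F_k$ is determined before the attempt starts. Apart from finitely many initial epochs, attempts therefore contribute at most $\sum_kCk2^ke^{-k^2}<\infty$ expected mistakes.

*Base algorithm.* In an epoch $k>N$, the base algorithm is called only on $F_k$, or if an attempt with $q_k(c,\theta)\ge3u/4$ stops. By Lemma 2(a), the latter has probability at most $2e^{-3k^2}$. Let $W$ be the last epoch in which it is called, with $W=0$ if there is none. Then $\mathbb P(W\ge k)\le Ce^{-k^2}$ for $k>N$.

The variable $W$ is independent of the tapes and seed of $\pi_0$, since NCS never uses them for scheduling. The base algorithm plays at most $2H_W$ rounds. If $R^{\pi_0}(T,\theta)=O((\ln T)^\beta)$, its total contribution to the regret is at most
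$$
\sum_{k\ge1}\mathbb P(W=k)\,R^{\pi_0}(2H_k,\theta)\le C+C\sum_{k>N}e^{-k^2}2^{\beta k}<\infty .
$$

**All instances.** Let $\lambda\in\Theta$ and $T\ge4$. At most $k_T=1+\log_2\log_2T$ epochs start within $T$ rounds. By Lemma 3(a), surveys take $O(k_T^6)$ rounds in expectation. Attempts make
$$
O(1)+\sum_{k\le k_T}Ck2^k=O(\ln T\cdot\ln\ln T)
$$
expected mistakes. The base algorithm contributes at most $R^{\pi_0}(T,\lambda)$ to the regret.

Suppose finally that the certificate is strong. For large $k$, every candidate in $\mathcal C$ has $J(c)\subseteq O(\lambda)$ or $q_k(c,\lambda)\le u/4$. In the first case its attempt makes no mistake. In the second it makes at most $Ck^3$ in expectation, by Lemma 2(c). Attempts then contribute $O(k_T^4)$, and the total overhead is $O((\ln\ln T)^6)$. $\square$

### B.6 Proof of Corollary 1

If $d>\kappa$, or if rewards are observed and $d\ge2$, Lemma 1 and Theorem 3 show that $g=1$ is attainable. If $g=1$ is attainable, Theorem 1 forces $d=\infty$. This proves (a). It also shows that $d\in\{1,\infty\}$ in the cases covered by (b), which then follows from Theorem 1.

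For (c), the case $d=\infty$ follows from (a). Let $d<\infty$ and let $g$ be optimal. Theorem 1 gives $g=\Omega(\ln_d)$. Put $h(T)=\max_{t\le T}\sqrt{g(t)/\ln_dt}$. If $h$ were unbounded, $h\ln_d$ would be attainable by Theorem 2. But $g/(h\ln_d)=h$ at every time where $h$ increases, which contradicts optimality. Hence $g=O(\ln_d)$.

The relay bandit is finite and has depth $L$, so Theorems 1 and 2 show that $\ln_LT$ is optimal. $\square$

## C Proof of Proposition 1

Take a certificate of height $L$ and $\theta\in S$. Some $c$ satisfies the completeness condition for infinitely many $n$. If $\lambda\in\Theta_s$ has the same laws as $\theta$ on $J_s(c)$, then $q_n(c,s,\lambda)=q_n(c,s,\theta)$, which does not tend to zero. Soundness therefore gives
$$
J_{s-1}(c)\subseteq\Gamma_{\Theta_s}(J_s(c),\theta). \tag{8}
$$
By monotonicity and induction, $J_{L-r}(c)\subseteq A_r$ for $r\le L-1$. Hence $J_0(c)\subseteq\Gamma_\Theta(A_{L-1},\theta)$, and $L\le d(\theta)$.

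Conversely, suppose that $L\le d(\theta)$ for all $\theta\in S$. Given $\theta$, take $J_s=A_{L-s}$ for $1\le s\le L$, and let $J_0$ be one arm of $\Gamma_\Theta(A_{L-1},\theta)\subseteq A_L\subseteq J_1$. This ladder satisfies (8) at every level.

Let $\mathcal C$ be the set of all ladders of height $L$. It suffices to find, for each $(c,s)$, tests reading $J_s(c)$ whose acceptance probability under each $\theta\in\Theta_s$ tends to $1$ if (8) holds, and to $0$ otherwise. Such tests are complete with $u=1/2$. They are sound because $\Gamma_{\Theta_s}(J,\theta)\subseteq O(\theta)$.

Property (8) depends on $\theta$ only through the laws of the arms in $J_s(c)$. If $\Theta$ is finite, these laws can be identified consistently from the frequencies of finitely many separating events.

In the semialgebraic case, write $v(\theta)=(m(y,\theta))_{y\in J_s(c)}$. Property (8) says that $v(\theta)$ belongs to
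$$
\{v:\ J_{s-1}(c)\subseteq O(\lambda)\text{ for every }\lambda\in\Theta_s\text{ with }v(\lambda)=v\}.
$$
By the Tarski–Seidenberg theorem, this set is semialgebraic. It is thus a finite Boolean combination of closed sets $F$. Let $\hat v_n$ be the empirical mean from $n$ observations per arm. By Chebyshev's inequality, $\mathbf 1\{\operatorname{dist}(\hat v_n,F)\le n^{-1/4}\}$ converges in probability to $\mathbf 1\{v(\theta)\in F\}$. The same Boolean combination of these indicators is the required test. $\square$

## D Proof of Proposition 2

(a) We use a Baire category obstruction of the kind found in [6, 7]. Rewards are Gaussian with unit variance. The mean vectors are $(v,0)$ for rational $v\in[1,2]$ and $(v,3)$ for irrational $v\in[1,2]$. In each instance, the mean of the optimal arm determines that it is optimal, so there is no confusing instance.

Suppose that a certificate of height $2$ exists. Let $Q_n(v)$ be the largest level-one acceptance probability among ladders with $J_0=J_1=\{1\}$, when arm $1$ has mean $v$. This function is continuous in $v$. For rational $v$, completeness and top-level soundness give $Q_n(v)\ge u$ for all large $n$. For irrational $v$, soundness gives $Q_n(v)\to0$. Thus
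$$
\mathbb Q\cap[1,2]=\bigcap_{k\ge1}\bigcup_{n\ge k}\{v\in[1,2]:Q_n(v)>u/2\}
$$
is a countable intersection of open subsets of $[1,2]$. This contradicts Baire's theorem.

(b) Let $\Theta=\{\theta,\lambda\}$. Arm $2$ returns an integer $Y\ge1$, with
$$
\mathbb P_\theta(Y=k)=c_\theta k^{-1-a},\qquad \mathbb P_\lambda(Y=k)=c_\lambda k^{-1-a}e^{-k}.
$$
Its reward is $\mathbf 1\{Y=1\}$, whose mean is larger under $\lambda$. Arm $1$ has the same Bernoulli reward in both instances, with a mean strictly between these two values.

For the upper bound, play arm $1$ in round $t$ if some past observation of arm $2$ exceeds $3\ln t$, and play arm $2$ otherwise. Under $\lambda$, the probability of a mistake in round $t$ is $O(t\cdot t^{-3})$, so the regret is bounded. Under $\theta$, no mistake occurs up to round $T$ after the first observation above $3\ln T$. The regret is therefore $O(1/\mathbb P_\theta(Y>3\ln T))=O((\ln T)^a)$.

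For the lower bound, suppose that a uniformly good algorithm has $b=\lceil2M(T,\theta)\rceil=o((\ln T)^a)$ along a sequence of horizons. Put $y=\frac12\ln T$, and let $Y_1,Y_2,\dots$ be the tape of arm $2$. Then
$$
\mathbb P_\theta(Y_1+\dots+Y_b>y)\le\frac{b\,\mathbb E_\theta\min(Y,y)}{y}=O(by^{-a})\to0 .
$$
Let $E$ be the event that arm $2$ is played at most $b$ times and $Y_1+\dots+Y_b\le y$. By Markov's inequality, $\mathbb P_\theta(E)\ge1/4$ for large $T$ in the sequence. The event $E$ involves only the first $b$ entries of the tape of arm $2$. Since $c_\lambda\ge c_\theta$, we get
$$
\mathbb P_\lambda(E)\ge e^{-y}\,\mathbb P_\theta(E)\ge\tfrac14T^{-1/2}.
$$
So $M(T,\lambda)\ge(T-b)T^{-1/2}/4$, contradicting uniform goodness. The rate $(\ln T)^a$ is therefore optimal. By Corollary 1(b), Assumption 1 fails for this problem. $\square$
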